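# NEAR-OPTIMAL SAMPLE COMPLEXITY OF SOFTMAX PRIMAL-DUAL POLICY GRADIENT ON NONDEGENERATE CONSTRAINED MDPS, AND ITS LOSS AT RESONANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the plainest primal-dual policy gradient (PD-PG) method for constrained Markov decision processes (CMDPs): REINFORCE on the Lagrangian with a softmax policy, multipliers projected onto a box, and one trajectory per iteration. We assume a finite discounted CMDP with a fully supported initial distribution, Slater's condition, and a nondegeneracy condition that holds for almost all rewards and cost limits. The dual step-size exceeds the primal one by a polylogarithmic factor, with a fixed weight for each constraint.

For almost every choice of weights, we prove that PD-PG almost surely has $\widetilde O(\sqrt T)$ regret and cumulative violation, and finds a single $\epsilon$-optimal policy from $\widetilde O(\epsilon^{-2})$ trajectories. The bounds are asymptotic, with instance-dependent constants.

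The exception for a null set of weights is necessary. Near the optimum PD-PG is an undamped oscillator, and its error depends on integer relations among its frequencies. We give a two-constraint CMDP on which equal weights produce a 2:1 resonance. Started at a late enough index, the same schedule then has regret $T/\mathrm{polylog}\,T$ with high probability, and no schedule in our family attains $O(T^{2/3})$.

## 1 INTRODUCTION

Constrained reinforcement learning (RL) asks for the most rewarding policy among those whose expected costs stay within given limits (Altman, 1999). The standard method moves the policy up the gradient of a Lagrangian and raises the multiplier of each violated constraint (Borkar, 2005; Tessler et al., 2019). The strongest guarantees, however, concern more elaborate algorithms, which estimate a model or solve for a natural gradient.

Our starting point is a manuscript (Anonymous) that asks how many samples the vanilla softmax method needs and proposes the answer $O(\epsilon^{-2})$. Its analysis presupposes a deterministic optimal policy, and it bounds the reward gap and each violation at possibly different iterates. Whether PD-PG solves the constrained problem at this rate is therefore left unsettled. We show that it does so generically, up to logarithms, and that the rate can fail for an arithmetic reason.

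### 1.1 MAIN CONTRIBUTIONS

**Model-Free Constrained RL.** Under Assumptions 1-2 and for almost every choice of dual weights, Theorem 2 shows that the error of PD-PG after $T$ trajectories is almost surely

$$O\big(T^{-1/2}\log^{2m+5}T\big),$$

where $m$ is the number of constraints. If at most one constraint is active, every choice of weights works. The algorithm uses no regularizer, preconditioner, critic, batching or variance reduction. The exponent $1/2$ is optimal (Remark 3).

**Resonance.** Theorem 1 bounds the error in terms of the integer relations among frequencies computed at the optimum. Without any arithmetic condition it gives $O(\epsilon^{-3-\zeta})$ trajectories for every $\zeta>0$. Theorem 3 shows that the exponent $3$ is exact for equal weights, within our family of schedules started late. On the same instance, almost every perturbation of the weights restores the exponent $2$.

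### 1.2 RELATED WORK

**Sample Complexity.** Ding et al. (2020) prove an $O(\epsilon^{-2})$ iteration bound for exact natural gradients, and Lu et al. (2026) give last-iterate bounds for regularized ones. Table 1 lists sample bounds. The earlier bounds are non-asymptotic, while ours starts after an unquantified burn-in. Even unconstrained softmax policy gradient can need exponentially many iterations (Li et al., 2023).

| Work | Update | Main condition or caveat | Samples |
|---|---|---|---|
| Vaswani et al. (2022) | Model-based | Generative model | $\widetilde O(\epsilon^{-2})$ |
| Mondal & Aggarwal (2024) | Accelerated natural gradient | Nondegenerate Fisher matrix | $\widetilde O(\epsilon^{-2})$ |
| Montenegro et al. (2024) | Vanilla, regularized dual | Gradient domination; last iterate | $\widetilde O(\epsilon^{-6})$ |
| Ying et al. (2022) | Vanilla, variance-reduced | Over-parameterization | $\widetilde O(\epsilon^{-4})$ |
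| Anonymous | Vanilla | See Section 4.4 | $O(\epsilon^{-2})$ stated |
| **This work** | **Vanilla** | Assumptions 1-2; almost all weights | $\widetilde O(\epsilon^{-2})$ |

Table 1: Dependence of sample complexity on the accuracy $\epsilon$.

**Oscillation of Primal-Dual Methods.** The oscillator picture goes back to Platt & Barr (1988); see also Stooke et al. (2020). Baelde (2026) finds a parametric resonance in a linearized loop driven by a periodic environment. Our resonance occurs in a stationary environment and comes from the nonlinear coupling of two constraints.

**Borrowed Techniques.** Making the dual player faster follows Lin et al. (2020). Lemma 5 uses the limiting-curve method of Benaïm et al. (2005) and Davis et al. (2020). Potentials related to that of Lemma 6 appear for bandits (Baudry et al., 2025; Lattimore, 2026). Lemma 8 adapts the construction of formal integrals by parity (Diana et al., 1975) and its quantitative truncation (Giorgilli, 1988).

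## 2 PRELIMINARIES

**Constrained Reinforcement Learning.** A CMDP has finitely many states, a finite action set at each state, a transition kernel, an initial distribution $\rho_0$ and a discount $\gamma\in(0,1)$. It has a reward $r(s,a)$, and costs $c_i(s,a)$ with limits $b_i$ for $i\in[m]$. For a stationary policy $\pi$ put

$$D_\pi(s)=\sum_{j\ge0}\gamma^j\,\mathbb P_\pi(s_j=s),\qquad \nu_\pi(s,a)=D_\pi(s)\pi(a|s).$$

Let $J(\pi)=\langle\nu_\pi,r\rangle$, $C_i(\pi)=\langle\nu_\pi,c_i\rangle$ and $g_i=C_i-b_i$. The problem is to maximize $J$ subject to $g\preceq0$, and $J_\star$ is its value. A policy is *$\epsilon$-optimal* if $J_\star-J$ and all $g_i$ are at most $\epsilon$.

**Assumption 1** (Exploration and Slater Condition). *$\rho_0(s)>0$ for every $s$, and some policy has $g\prec0$.*

**Strong Duality.** Under Assumption 1, $\pi\mapsto\nu_\pi$ is a bijection onto the polytope of nonnegative solutions of the Bellman flow equations. The vertices correspond to deterministic policies (Altman, 1999). The problem is thus a linear program. With $\mathcal L(\pi,\lambda)=J(\pi)-\lambda^\top g(\pi)$, there is $\lambda_\star\succeq0$ such that $\max_\pi\mathcal L(\pi,\lambda_\star)=J_\star$.

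**Assumption 2** (Nondegeneracy). *(i) For every nonempty $S\subseteq[m]$, the vector $(b_i)_{i\in S}$ is not a convex combination of $|S|$ vectors $(C_i(\pi))_{i\in S}$ with $\pi$ deterministic. (ii) The optimal policy $\pi_\star$ is unique.*

Part (i) holds for $b$ outside finitely many hyperplanes. For each feasible $b$, part (ii) holds for $r$ outside finitely many hyperplanes.

**Policy Gradient with Softmax Policy.** Let $\pi_\theta(a|s)\propto e^{\theta[s,a]}$. For any policy $\pi$, define $(\pi\oplus v)(a|s)\propto\pi(a|s)e^{v[s,a]}$, and let $\nabla f(\pi)$ be the gradient of $f(\pi\oplus v)$ at $v=0$. This extends the gradient in $\theta$ smoothly to the compact set of all policies. The policy gradient theorem gives

$$\nabla\mathcal L(\pi,\lambda)[s,a]=D_\pi(s)\,\pi(a|s)\,A_\pi(s,a,\lambda),\tag{1}$$

where $A_\pi(\cdot,\cdot,\lambda)$ is the advantage for the reward $r-\lambda^\top c$.

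## 3 PRIMAL-DUAL POLICY GRADIENT METHOD

Fix weights $w\in(0,\infty)^m$ and a bound $\Lambda>\|\lambda_\star\|_\infty$. If a Slater policy has slack $\iota$, any $\Lambda>2\|r\|_\infty/((1-\gamma)\iota)$ will do. A schedule is *admissible* if

$$\eta_t=t^{-p},\quad \alpha_t=\kappa_t\eta_t,\quad \kappa_t=t^q\log^\beta t,\qquad 0\le2q<p<1,\quad \beta\ge0,\quad q+\beta>0.$$

---

**Algorithm 1** PD-PG

**Initialization:** starting index $t_0\ge2$, $\theta_{t_0}=0$, $\lambda_{t_0}=0$.

**For** $t=t_0,t_0+1,\dots$, with $\pi_t=\pi_{\theta_t}$:

1. Obtain estimates $\widehat G_t$ of $\nabla\mathcal L(\pi_t,\lambda_t)$ and $\hat g_t$ of $g(\pi_t)$.
2. Set $\theta_{t+1}=\theta_t+\eta_t\widehat G_t$.
3. Set $\lambda_{t+1,i}=\mathrm{Proj}_{[0,\Lambda]}(\lambda_{t,i}+w_i\alpha_t\hat g_{t,i})$ for each $i$.

---

Write $\mathbb E_t$ for expectation given the past. We require two conditions, for some constant $K$.

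- **(C1):** The estimates are conditionally unbiased, and $\sum_a\widehat G_t[s,a]=0$ for every $s$.
- **(C2):** $\mathbb E_t e^{(|\widehat G_t|+|\hat g_t|)/K}\le K$, and $\mathbb E_t\big[\widehat G_t[s,a]^2e^{|\widehat G_t[s,a]|/K}\big]\le K\pi_t(a|s)$.

Exact gradients satisfy both, by (1).

Let $I=\{i:g_i(\pi_\star)=0\}$, $k=|I|$ and $W=\mathrm{diag}(w_i)_{i\in I}$. The Gram matrix

$$M_\star=\big(\langle\nabla g_i(\pi_\star),\nabla g_j(\pi_\star)\rangle\big)_{i,j\in I}$$

is positive definite by Lemma 2. The *frequencies* $\omega_1,\dots,\omega_k$ are the square roots of the eigenvalues of $WM_\star$.

A *resonance* of order $\|n\|_1$ is a nonzero $n\in\mathbb Z^k$ with $\langle n,\omega\rangle=0$. We call $\omega$ *Diophantine* if $\inf_{n\ne0}\|n\|_1^m|\langle n,\omega\rangle|>0$. This is automatic for $k\le1$.

Let $\bar\nu_T$ be the average of $\nu_{\pi_t}$ over $t_0\le t<T$, and let $\nu_\star=\nu_{\pi_\star}$.

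**Theorem 1.** *Suppose Assumptions 1-2 and (C1)-(C2) hold and the schedule is admissible. Let $N=2$, or let $N\ge3$ be such that there is no resonance of order at most $N$. There is a deterministic constant $K$ such that, almost surely, for all large $T$,*

$$\|\bar\nu_T-\nu_\star\|_1\le K\Big(\frac{\log T}{T\eta_T}+\alpha_T\log^2T+\kappa_T^{-N/2}\Big).\tag{2}$$

*If $\omega$ is Diophantine and $\kappa_t\ge\log^{2m+3}t$ for large $t$, the last term can be omitted.*

The proof is in Appendix C.

**Remark 1.** The function $\mathcal L(\cdot,\lambda_\star)$ is constant on the policies that use only actions of $\pi_\star$. The linearized dynamics there are undamped, so the averaging theory of Polyak & Juditsky (1992) does not apply. Energy gained by the oscillation is eventually removed by the projection, and each projection biases the average cost. The second term of (2) accounts for noise and discretization, and the third for nonlinearity. Away from resonance, a time-reversal symmetry cancels the nonlinear gain to every order.

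## 4 MODEL-FREE CONSTRAINED RL

### 4.1 UNBIASED ESTIMATORS FROM ONE TRAJECTORY

We use geometric horizons, as do Paternain (2018) and Anonymous. Draw independent $H,H'$ with $\mathbb P(H=j)=\mathbb P(H'=j)=(1-\gamma)\gamma^j$ for $j\ge0$. Run $\pi_t$ from $s_0\sim\rho_0$ through step $H+H'$, and set

$$\hat g_t=\sum_{j=0}^{H}c(s_j,a_j)-b,\qquad \widehat G_t=\frac{\nabla\log\pi_t(a_H|s_H)}{1-\gamma}\sum_{j=H}^{H+H'}(r-\lambda_t^\top c)(s_j,a_j).\tag{3}$$

The output policy $\hat\pi_T(a|s)$ is proportional to the number of iterations $t<T$ in which $(s_H,a_H)=(s,a)$.

**Proposition 1.** *The estimates (3) satisfy (C1)-(C2).*

### 4.2 CONVERGENCE RATE

**Proposition 2.** *Under Assumptions 1-2, $\omega$ is Diophantine for Lebesgue-almost every $w$.*

**Theorem 2.** *Under Assumptions 1-2, run Algorithm 1 with the estimates (3) and*

$$\eta_t=t^{-1/2},\qquad \alpha_t=t^{-1/2}\log^{2m+3}t.$$

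*For almost every $w$, and for every $w$ if $k\le1$, there is a deterministic constant $K$ such that, almost surely, for all large $T$ and all $i$,*

$$\sum_{t<T}\big(J_\star-J(\pi_t)\big)\le K\sqrt T\log^{2m+5}T,\qquad \sum_{t<T}\big(C_i(\pi_t)-b_i\big)\le K\sqrt T\log^{2m+5}T,$$

$$\|\hat\pi_T-\pi_\star\|_1\le KT^{-1/2}\log^{2m+5}T.$$

*In particular, $\hat\pi_T$ is $\epsilon$-optimal after $\widetilde O(\epsilon^{-2})$ trajectories as $\epsilon\to0$.*

The proofs are in Appendix D.

**Remark 2.** It suffices to draw $w$ once, uniformly from $[1,2]^m$. Multiplying $(c_i,b_i)$ by $\sqrt{w_i}$ has the same effect on $\omega$ as the weight $w_i$. Hence, by Fubini's theorem, equal weights also work for almost every feasible $(r,c,b)$.

**Remark 3.** No method improves the exponent, even on almost all instances. Let a decision state have unknown initial probability $\varrho\in[1/2,3/4]$ and lead to a null absorbing state, which carries the remaining mass. One action has reward and cost $1$, the other has reward and cost $0$, and $b=1/4$. An $\epsilon$-optimal policy determines $\varrho$ within $O(\epsilon)$, and each trajectory reveals one Bernoulli draw.

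Suppose the error were $o(T^{-1/2})$ in probability on a set of $\varrho$ of positive measure. By Egorov's theorem this is uniform on a subset of positive measure. By Steinhaus's theorem that subset contains pairs at distance $T^{-1/2}$ for all large $T$. The method would distinguish these pairs with vanishing error, although their samples have bounded Kullback-Leibler divergence.

### 4.3 FAILURE AT RESONANCE

**Theorem 3.** *There is a CMDP with four states and two constraints, satisfying Assumptions 1-2, with the following property. Take $w=(1,1)$, any $\Lambda\ge3$, any admissible schedule, and either exact gradients or the estimates (3). There is $K$ such that, with probability tending to one as $t_0\to\infty$, for all large $T$,*

$$\sum_{t<T}\big(J_\star-J(\pi_t)\big)\ge\frac1K\Big(\frac T{\kappa_T}+\frac1{\eta_T}\Big).\tag{4}$$

The proof is in Appendix E. For the schedule of Theorem 2, the right side has order $T/\log^7T$.

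For every admissible schedule it grows faster than $T^{2/3}$, because $p\le2/3$ forces $q<1/3$. Conversely, (2) with $N=2$, $p=2/3$ and $q$ near $1/3$ gives regret $O(T^{2/3+\zeta})$ for any weights.

### 4.4 COMMENT ON THE EARLIER ANALYSIS OF PD-PG

The rates in Anonymous are expressed through the least probability given to the actions of a deterministic optimal policy. Under Assumption 2, $\pi_\star$ is deterministic only when no constraint is active. That work also minimizes the reward gap and each violation over $t$ separately, which a sequence can satisfy without containing any good policy.

Our algorithm differs from theirs in three ways. It uses unequal, decreasing step-sizes, it bounds the multipliers, and it draws one on-policy trajectory instead of restarting at every state-action pair. We use none of their convergence results.

## 5 CONCLUSION

On nondegenerate CMDPs satisfying Assumption 1, vanilla softmax PD-PG with almost any dual weights attains the optimal exponent of sample complexity. A resonance between two constraints can destroy this rate. We have not bounded the burn-in or treated degenerate CMDPs.

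## A NOTATIONS

The letter $K$ denotes a deterministic constant that may change from line to line. It depends on the CMDP and the parameters of the algorithm. *Eventually* means almost surely, for all large indices. Put

$$\tau_t=\sum_{l<t}\eta_l,\qquad \delta_t=\kappa_t^{-1/2},\qquad h_t=\eta_t/\delta_t=\alpha_t\delta_t.$$

The *length* of a window $[l,n)$ is $\tau_n-\tau_l$. The sequences $\eta_t,\alpha_t,\delta_t,h_t$ decrease to zero for large $t$ and vary by bounded factors on $[t/2,2t]$. Admissibility gives

$$\alpha_t\log^2t=o(\delta_t),\qquad \alpha_t^2\log^2t=o(\eta_t),\qquad 1/t\ll\eta_t\ll h_t\ll\alpha_t.\tag{5}$$

Value functions and their softmax derivatives are rational in $\pi$, without poles on the set of policies. They are therefore bounded, and Lipschitz in both $\pi$ and $\theta$.

## B PRELIMINARIES AND AUXILIARY LEMMAS

**Lemma 1.** *Let $\xi_t$ be martingale differences with $\mathbb E_te^{|\xi_t|/K_0}\le K_0$, and let $a_t>0$ be deterministic. With probability $1-O(n_0^{-2})$, for all $l<n$ with $n\ge n_0$,*

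$$\Big|\sum_{t=l}^{n-1}a_t\xi_t\Big|\le K\log n\Big(\sum_{t=l}^{n-1}a_t^2\Big)^{1/2}.$$

*In particular this holds eventually, and eventually $|\widehat G_t|+|\hat g_t|\le K\log t$.*

*Proof.* Work coordinatewise. Taylor expansion gives $\mathbb E_te^{u\xi_t}\le e^{Ku^2}$ for $|u|\le1/(2K_0)$. Apply this with $u=\pm a_t/(2K_0\|a\|_2)$, the norm being over the window. By Markov's inequality the bound fails for a given window with probability $O(n^{-4})$. Sum over $l$ and $n$. ∎

**Lemma 2.** *(a) If the return of some reward has zero gradient at $\pi$, then all policies supported within the support of $\pi$ have the same value and advantage functions for that reward.*

*(b) At every policy $\pi$, the vectors $\nabla g_i(\pi)$ with $g_i(\pi)=0$ are linearly independent.*

*Proof.* (a) By (1) and $D_\pi\ge\rho_0$, the advantage vanishes on the support of $\pi$. So the value function of $\pi$ solves the Bellman equation of every such policy.

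(b) Let $S=\{i:g_i(\pi)=0\}$, and suppose $\sum_{i\in S}y_i\nabla g_i(\pi)=0$ with $y\ne0$. By (a), the deterministic policies supported within the support of $\pi$ have cost vectors in one affine hyperplane of $\mathbb R^S$. The measure $\nu_\pi$ is a convex combination of their occupancy measures. Carathéodory's theorem in that hyperplane contradicts Assumption 2(i). ∎

Let $F$ be the set of policies supported within the support of $\pi_\star$.

**Lemma 3.** *(a) $\lambda_\star$ is unique, and $\lambda_{\star,i}>0$ exactly for $i\in I$. Also $A_{\pi_\star}(s,a,\lambda_\star)<0$ exactly when $\pi_\star(a|s)=0$.*

*(b) Every occupancy measure $\nu$ satisfies*

$$\|\nu-\nu_\star\|_1\le K\Big(\sum_{\pi_\star(a|s)=0}\nu(s,a)+\sum_{i\in I}|\langle\nu,c_i\rangle-b_i|\Big).$$

*(c) $\nabla\mathcal L(\cdot,\lambda_\star)=0$ on $F$, and $g_I=(g_i)_{i\in I}$ is an analytic chart of $F$ near $\pi_\star$.*

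*Proof.* (a) An optimal multiplier is supported on $I$ and satisfies $\nabla\mathcal L(\pi_\star,\lambda_\star)=0$. It is unique by Lemma 2(b). The other dual variables of the linear program form the value function of $\pi_\star$ for $r-\lambda_\star^\top c$, and the dual slacks are $-A_{\pi_\star}(s,a,\lambda_\star)$. A solvable linear program has a strictly complementary optimal pair (Goldman & Tucker, 1956), and here the optimal pair is unique.

(b) Suppose a vector $d$ solves the homogeneous flow equations, vanishes off the support of $\pi_\star$, and has $\langle d,c_i\rangle=0$ for $i\in I$. For small $u$, both $\nu_\star\pm ud$ are feasible, hence optimal, so $d=0$. The bound follows because an injective linear map in finite dimension is bounded below.

(c) The first claim follows from Lemma 2(a). The proof of (b) gives $\dim F\le k$, and Lemma 2(b) says that $g_I|_F$ has rank $k$ at $\pi_\star$. Apply the analytic inverse function theorem. ∎

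For small $x\in\mathbb R^I$, let $M(x)$ be the Gram matrix of $(\nabla g_i)_{i\in I}$ at the point of this chart where $g_I=x$. It is analytic, and $M(0)=M_\star$.

## C PROOF OF THEOREM 1

Section C.1 brings the iterates close to $\pi_\star$ and constructs an almost conserved energy. Section C.2 uses this energy to bound the effect of the projections.

### C.1 AUXILIARY LEMMAS

Define $P(\pi)=\min_{\lambda\in[0,\Lambda]^m}\mathcal L(\pi,\lambda)=J(\pi)-\Lambda\sum_i\{g_i(\pi)\}_+$.

**Lemma 4.** *There is $K_0$ such that, eventually, $|g_i(\pi_t)|\ge K_0\delta_t$ implies*

$$\Lambda\{g_i(\pi_t)\}_+-\lambda_{t,i}g_i(\pi_t)\le K\alpha_t\log^2t.$$

*Hence the left side is eventually at most $K\delta_t$ for every $i$, and $0\le\mathcal L(\pi_t,\lambda_t)-P(\pi_t)\le K\delta_t$.*

*Proof.* Suppose $g_i(\pi_t)=-u\le-K_0\delta_t$; the other sign is symmetric. Let $l=t-\lceil\delta_t/\eta_t\rceil$. By Lemma 1 and (5), $\theta$ moves by at most $K\delta_t$ on $[l,t]$. For large $K_0$ we therefore have $g_i\le-u/2$ there.

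For $j\in[l,t]$, put $B_j=\sum_{n=j}^{t-1}w_i\alpha_n$. Lemma 1 gives

$$\sum_{n=j}^{t-1}w_i\alpha_n\hat g_{n,i}\le-\frac u2B_j+K\log t\sqrt{\alpha_tB_j}\le-\frac u4B_j+\frac{K\alpha_t\log^2t}{u}.$$

If $\lambda_{j,i}=0$ for some $j\in[l,t]$, take the last such $j$. Then $\lambda_{t,i}$ is at most this sum. Otherwise $\lambda_{t,i}$ is at most $\Lambda$ plus the sum with $j=l$. Since $B_l\ge1/(K\delta_t)$, we have $uB_l/4\ge\Lambda$ for large $K_0$. In both cases $u\lambda_{t,i}\le K\alpha_t\log^2t$. ∎

**Lemma 5.** *Almost surely there are $\lambda_\infty$ and $A_\infty$ with the following properties. Every limit point $\pi$ of $(\pi_t)$ satisfies $\nabla\mathcal L(\pi,\lambda_\infty)=0$, $\mathcal L(\pi,\lambda_\infty)=P(\pi)$ and $A_\pi(\cdot,\cdot,\lambda_\infty)=A_\infty$. On the blocks $\{t:n\le\tau_t<n+1\}$, the oscillation of $\theta_t$ tends to zero and $\sum\eta_t\lambda_t\to\lambda_\infty$.*

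*Proof.* Call $\pi$ *critical* if some $\lambda\in[0,\Lambda]^m$ has $\nabla\mathcal L(\pi,\lambda)=0$ and $\mathcal L(\pi,\lambda)=P(\pi)$. The second condition fixes $\lambda_i$ whenever $g_i(\pi)\neq0$.

Consider critical pairs $(\pi,\lambda)$ and $(\pi',\lambda')$ whose policies have the same support and the same signs of $g$. Lemma 2(a) gives $\nabla\mathcal L(\pi',\lambda)=0$, and Lemma 2(b) then gives $\lambda=\lambda'$. Thus the triple $(\lambda,P(\pi),A_\pi(\cdot,\cdot,\lambda))$ is a function of the critical policy and takes finitely many values. Its graph is closed, so it is continuous.

Take any $t_n\to\infty$. For $u\in[0,2]$, set $v_n(u)=\theta_t-\theta_{t_n}$ and $\ell_n(u)=\lambda_t$, where $\tau_t\le\tau_{t_n}+u<\tau_{t+1}$. By Lemma 1, uniformly in $u$,

$$v_n(u)=\int_0^u\nabla\mathcal L(\pi_{t_n}\oplus v_n,\ell_n)+o(1).$$

Along a subsequence, $\pi_{t_n}\to\pi$, $v_n\to v$ uniformly with $v$ Lipschitz, and $\ell_n\to\ell$ weakly in $L^2$. Since $\mathcal L$ is affine in $\lambda$, this and Lemma 4 give, almost everywhere,

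$$\dot v=\nabla\mathcal L(\pi\oplus v,\ell),\qquad \mathcal L(\pi\oplus v,\ell)=P(\pi\oplus v).$$

For almost every $u$, the nonnegative function $u'\mapsto\mathcal L(\pi\oplus v(u'),\ell(u))-P(\pi\oplus v(u'))$ vanishes and is differentiable at $u$. Hence $\frac d{du}P(\pi\oplus v)=|\dot v|^2$. If $P$ does not increase on an initial interval, then $v=0$ there, $\pi$ is critical, and $\ell$ equals its multiplier.

Suppose $P(\pi_t)$ does not converge. Choose $y'<y$ strictly between its lower and upper limits, with $y$ not a critical value. Infinitely often $P(\pi_t)$ descends from at least $y$ to at most $y'$. Let $t_n$ be the last time in the $n$th descent with $P\ge y$. The remaining descents have lengths bounded below, so a limiting curve starts at $P=y$ and stays at or below $y$ for a positive time. This makes $y$ a critical value, a contradiction.

So $P(\pi_t)$ converges, every limiting curve is constant, and every limit point is critical. The set of limit points is connected because $|\pi_{t+1}-\pi_t|\to0$. The triple is therefore constant on it. The claims about blocks follow from $v_n\to0$ and $\ell_n\rightharpoonup\lambda_\infty$. ∎

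Define

$$u_t(s,a)=e^{-\theta_t[s,a]},\qquad Z_t(s)=\sum_ae^{\theta_t[s,a]},\qquad Y_t(s)=1+\sum_{l<t}\frac{\eta_lD_{\pi_l}(s)}{Z_l(s)},$$

and let $\Delta_t=\sum_{\pi_\star(a|s)=0}\pi_t(a|s)$.

**Lemma 6.** *Almost surely $\pi_t\to\pi_\star$ and $u_t(s,a)/Y_t(s)\to-A_{\pi_\star}(s,a,\lambda_\star)$. Eventually $\sum_{t<T}\eta_t\Delta_t\le K\log T$.*

*Proof.* By (C1) the logits at each state sum to zero. Hence $Z_t\ge1$ and $Y_{t+1}\le Kt$. Since $u_t\pi_t=1/Z_t$, (1) and (C2) give, for large $t$,

$$\mathbb E_t[u_{t+1}-u_t]=\big(-A_{\pi_t}(s,a,\lambda_t)+O(\eta_t)\big)(Y_{t+1}-Y_t),\qquad \mathrm{Var}_t(u_{t+1})\le K\eta_tu_t(Y_{t+1}-Y_t).\tag{6}$$

The expected increase of $u_t/Y_t^{1+p/2}$ is thus at most $K(Y_{t+1}-Y_t)/Y_{t+1}^{1+p/2}$, which is summable. A nonnegative process with this property converges almost surely (Robbins & Siegmund, 1971). So $u_t/Y_t^{1+p/2}$ is bounded.

If $Y_t(s)$ were bounded, all logits at $s$ would be bounded below, and therefore bounded. Then $Z_t(s)$ would be bounded and $Y_t(s)$ would diverge. Hence $Y_t(s)\to\infty$.

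Since $\eta_t\le KY_{t+1}^{-p}$, we have $\sum_t\mathrm{Var}_t(u_{t+1})/Y_{t+1}^2<\infty$. By martingale convergence and Kronecker's lemma, the martingale part of $u_t$ is $o(Y_t)$. On each block of Lemma 5, the ratio $D_{\pi_t}/Z_t$ varies by a factor $1+o(1)$, and $\sum\eta_tA_{\pi_t}(s,a,\lambda_t)\to A_\infty(s,a)$. Summing (6) over blocks gives $u_t/Y_t\to-A_\infty(s,a)$.

As $u_t>0$, it follows that $A_\infty\le0$. Every limit point $\pi$ therefore maximizes $\mathcal L(\cdot,\lambda_\infty)$, and

$$J_\star\le\mathcal L(\pi_\star,\lambda_\infty)\le P(\pi)\le J_\star-(\Lambda-\|\lambda_\star\|_\infty)\sum_i\{g_i(\pi)\}_+.$$

The last inequality uses $\mathcal L(\pi,\lambda_\star)\le J_\star$. Thus $\pi$ is feasible and optimal, so $\pi=\pi_\star$ and $\lambda_\infty=\lambda_\star$.

Finally, let $\pi_\star(a|s)=0$. By Lemma 3(a), eventually $\eta_t\pi_t(a|s)=\eta_t/(u_tZ_t)\le K(Y_{t+1}-Y_t)/Y_{t+1}$. Sum over $t$. ∎

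If $k=0$, Lemmas 3(b) and 6 already prove Theorem 1. Assume $k\ge1$, and put $x_t=g_I(\pi_t)$ and $\mu_t=(\lambda_t-\lambda_\star)_I$.

The policy $\pi_t$ lies within $K\Delta_t$ of $F$. By Lemma 4, the multipliers outside $I$ are eventually $O(\alpha_t\log^2t)$. Lemma 3(c) and Taylor expansion therefore give, eventually,

$$\begin{aligned}x_{t+1}&=x_t-\eta_tM(x_t)\mu_t+\eta_t\xi_t+\eta_t\,O(\Delta_t+\alpha_t\log^2t),\\ \mu_{t+1}&=\mu_t+\alpha_tW(x_t+\zeta_t)+\varpi_t.\end{aligned}\tag{7}$$

Here $\xi_t,\zeta_t$ are martingale differences as in Lemma 1, and $\varpi_t$ is the correction made by the projection. We have $|\varpi_t|\le K\alpha_t\log t$. A correction is positive only when $\lambda_{t+1,i}=0$, and negative only when $\lambda_{t+1,i}=\Lambda$. Since $0<\lambda_{\star,i}<\Lambda$ and $\mu_{t+1}-\mu_t\to0$, eventually

$$\mu_t^\top W^{-1}\varpi_t\le-|\varpi_t|/K.\tag{8}$$

**Lemma 7.** *Eventually $|x_t|\le K\delta_t$.*

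*Proof.* Let $\|x\|_\star^2=x^\top M_\star^{-1}x$. For $x\ne0$,

$$\|x+d\|_\star\le\|x\|_\star+\frac{x^\top M_\star^{-1}d}{\|x\|_\star}+\frac{\|d\|_\star^2}{2\|x\|_\star}.$$

Lemma 4 gives $\mu_t^\top x_t\ge|x_t|/K-K\delta_t$. By (5), (7) and $x_t\to0$, there is $K_1$ such that, eventually, $\|x_t\|_\star\ge K_1\delta_t$ implies

$$\|x_{t+1}\|_\star\le\|x_t\|_\star-\eta_t/K+\eta_t\xi_t',$$

with $\xi'_t$ as in Lemma 1.

Consider a window in $[t/2,t]$, of length $S$, on which this condition holds. The norm changes by at most $-S/K+K\log t\sqrt{\eta_tS}$, which is at most $K\eta_t\log^2t$. The window cannot be all of $[t/2,t]$, since the norm would become negative. Starting just after the last time the condition fails gives $|x_t|\le K\delta_t+K\eta_t\log^2t\le K\delta_t$. ∎

In the variables $y=(x,z)$ with $z_t=\delta_t\mu_t$, the main part of (7) is an Euler step of size $h_t$ for the vector field

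$$\mathcal X=-(M(x)z)\cdot\partial_x+(Wx)\cdot\partial_z.$$

Its linear part annihilates $E_2=x^\top M_\star^{-1}x+z^\top W^{-1}z$. The key property of $\mathcal X$ is that it sends functions even in $z$ to functions odd in $z$.

**Lemma 8.** *Let $0<\vartheta\le1$. Suppose $N=2$, or $N\ge3$ and $|\langle n,\omega\rangle|\ge\vartheta$ for all integer $n$ with $0<\|n\|_1\le N$. There are a real polynomial $E$ and a number $R\le KN/\vartheta$ such that, whenever $R|y|\le1/2$,*

$$|\mathcal XE|\le K|y|^2(R|y|)^{N-1},\qquad |\nabla(E-E_2)|\le KR|y|^2,\qquad |\nabla^2E|\le K,\qquad |E|\le K|y|^2.$$

*Here $K$ does not depend on $N$ or $\vartheta$.*

*Proof.* Write $W^{1/2}M_\star W^{1/2}=O^\top\Omega^2O$, with $O$ orthogonal and $\Omega=\mathrm{diag}(\omega)$. Use the complex coordinates

$$\psi=\Omega^{-1}OW^{1/2}x+\mathrm i\,OW^{-1/2}z,$$

and the norm $|y|=\max_j|\psi_j|$. Expand $\mathcal X=\sum_{j\ge1}\mathcal X_j$, where $\mathcal X_j$ has homogeneous coefficients of degree $j$. For multi-indices $a,b$,

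$$\mathcal X_1(\psi^a\bar\psi^b)=\mathrm i\langle a-b,\omega\rangle\,\psi^a\bar\psi^b.$$

Let $\|f\|$ be the sum of the absolute coefficients of $f$ in these monomials. By analyticity there is $B$ such that the expansion of $\mathcal X$ converges for $B|y|\le1/2$, and $\|\mathcal X_jf\|\le lB^{j-1}\|f\|$ for $j\ge2$ and $f$ homogeneous of degree $l$.

The reflection $z\mapsto-z$ exchanges $\psi$ and $\bar\psi$. An odd polynomial $f$ thus has coefficients $f_{ab}=-f_{ba}$, and in particular $f_{aa}=0$. Suppose $f$ is also real and homogeneous, of degree between $3$ and $N$. Dividing $f_{ab}$ by $\mathrm i\langle a-b,\omega\rangle$ for $a\neq b$ gives a real, even solution of $\mathcal X_1E'=f$ with $\|E'\|\le\|f\|/\vartheta$.

We may therefore define even homogeneous polynomials $E_3,\dots,E_N$ successively by

$$\mathcal X_1E_n=-\sum_{l=2}^{n-1}\mathcal X_{n-l+1}E_l.$$

Put $E=\sum_{n=2}^NE_n$ and $R=B(1+N/\vartheta)$. Then

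$$N\sum_{l=2}^{n-1}B^{n-l}R^{l-2}\le R^{n-2}\frac{NB}{R-B}=\vartheta R^{n-2}.$$

By induction, $\|E_n\|\le\|E_2\|R^{n-2}$. The function $\mathcal XE$ has no terms of degree at most $N$. By the same inequality, its part of degree $n>N$ has norm at most $\|E_2\|R^{n-2}$. Finally, $|\nabla^jE_n|\le Kn^j\|E_n\||y|^{n-j}$ for $j\le2$. Summing over $n$ proves all four bounds. ∎

### C.2 DETAILS FOR PROOF OF THEOREM 1

**Choosing the Energy.** Work on a block $T\le t<2T$, with $T$ a large power of two. By Lemma 7, $|y_t|\le K\delta_T$ there. Take $E$ from Lemma 8, and let $\varepsilon_T=KR\delta_T$ bound $R|y_t|$.

For fixed $N$ we have $\varepsilon_T=O(\delta_T)$. In the Diophantine case take $N=\lceil\log T\rceil+1$ and $\vartheta=N^{-m}/K$. Then $\varepsilon_T\le K\delta_T\log^{m+1}T\to0$, and hence $\varepsilon_T^{N-1}\le1/T$.

**Bounding the Projections.** By (7),

$$z_{t+1}-z_t=h_tW(x_t+\zeta_t)+\delta_t\varpi_t+O(\delta_t/t),\qquad |y_{t+1}-y_t|\le Kh_t\log t.$$

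Since $\nabla_zE(y_t)=2\delta_tW^{-1}\mu_t+O(\delta_T\varepsilon_T)$, inequality (8) shows that projections lower $E$. Taylor's formula and Lemma 8 give

$$E(y_{t+1})-E(y_t)\le-\frac{\delta_T^2}K|\varpi_t|+\eta_t\xi_t''+K\Big(h_T\delta_T^2\varepsilon_T^{N-1}+\delta_T\eta_t\Delta_t+\frac{\delta_T^2}T+h_T^2\log^2T\Big),$$

where $\xi_t''=\nabla_xE(y_t)\cdot\xi_t+\delta_t^{-1}\nabla_zE(y_t)\cdot W\zeta_t$. Set $\xi_t''=0$ when $|y_t|$ exceeds its bound $K\delta_T$. This changes only finitely many terms and makes Lemma 1 applicable.

Sum over the block, use Lemmas 1 and 6, and divide by $\delta_T^2\alpha_T=\eta_T$:

$$\sum_{t=T}^{2T-1}\frac{|\varpi_t|}{\alpha_t}\le K\Big(\frac{\log T}{\eta_T}+\sqrt T\log T+T\alpha_T\log^2T+T\delta_T\varepsilon_T^{N-1}\Big).\tag{9}$$

The second term is at most the geometric mean of the first and third, so it can be dropped. The last term is $O(T\kappa_T^{-N/2})$ for fixed $N$, and $O(1)$ in the Diophantine case.

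**Bounding the Average Error.** The second line of (7) gives the identity

$$\sum_{t<T}x_t=W^{-1}\sum_{t<T}\frac{\mu_{t+1}-\mu_t}{\alpha_t}-\sum_{t<T}\zeta_t-W^{-1}\sum_{t<T}\frac{\varpi_t}{\alpha_t}.\tag{10}$$

The first sum on the right is $O(1/\alpha_T)$ by summation by parts. The second is $O(\sqrt T\log T)$ by Lemma 1. The third is bounded by adding (9) over dyadic blocks. Also $\sum_{t<T}\Delta_t\le K\log T/\eta_T$ by Lemma 6. Apply Lemma 3(b) to $\bar\nu_T$ to obtain (2) and its Diophantine form. ∎

## D PROOF OF THEOREM 2

**Proof of Proposition 1.** The pair $(s_H,a_H)$ has law $(1-\gamma)\nu_{\pi_t}$. Since $\mathbb P(H'\ge j)=\gamma^j$, the sum in $\widehat G_t$ has conditional mean equal to the action value at that pair. The policy gradient theorem gives unbiasedness, and the same tail formula gives it for $\hat g_t$.

The $(s,a)$ entry of the score is $\mathbb 1\{s_H=s\}(\mathbb 1\{a_H=a\}-\pi_t(a|s))$. These entries sum to zero over $a$, are at most one in absolute value, and have second moment at most $\pi_t(a|s)$. The factor multiplying them is at most $K(H'+1)$, and $H'$ is independent of $(s_H,a_H)$. Finally $|\hat g_t|\le K(H+1)$. Geometric variables have exponential moments, so (C2) follows. ∎

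**Proof of Proposition 2.** In a bounded subset of $\mathbb R^k$, the slab $|\langle n,\omega\rangle|<\vartheta\|n\|_1^{-m}$ has measure $O(\vartheta\|n\|_1^{-m-1})$. This is summable over $n\in\mathbb Z^k\setminus\{0\}$. So the non-Diophantine vectors form a null set, and so does its image under the elementary symmetric functions of $\omega_1^2,\dots,\omega_k^2$.

Label $I=[k]$. As functions of the weights, these symmetric functions are

$$f_j(w)=\sum_{|S|=j}\det\big((M_\star)_{SS}\big)\prod_{i\in S}w_i,$$

and all the minors are positive. As every ratio $w_i/w_{i+1}$ tends to infinity, the term $S=[j]$ dominates. Thus $\partial\log f_j/\partial\log w_i\to\mathbb 1\{i\le j\}$, and the Jacobian determinant of $f$ is a nonzero polynomial. Hence $f$ is a local diffeomorphism outside a null set, and preimages of null sets are null. ∎

**Proof of Theorem 2.** The schedule is admissible, with $(p,q,\beta)=(1/2,0,2m+3)$. Propositions 1-2 and Theorem 1 give $\|\bar\nu_T-\nu_\star\|_1\le KT^{-1/2}\log^{2m+5}T$ eventually. The first two bounds follow because $J$ and $C_i$ are linear in $\nu$.

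By Lemma 1, the empirical distribution of the pairs $(s_H,a_H)$ is eventually within $K\log T/\sqrt T$ of $(1-\gamma)\bar\nu_T$. Normalizing at each state is Lipschitz near $\nu_\star$, because $D_{\pi_\star}\ge\rho_0>0$. This proves the bound on $\hat\pi_T$. ∎

## E PROOF OF THEOREM 3

### E.1 THE INSTANCE

Let $\gamma=1/2$, and give states $0,1,2,3$ the initial probabilities $\frac1{10},\frac25,\frac3{10},\frac15$.

- State $0$ is absorbing and has one action. The other states have actions $+$ and $-$.
- From state $1$, action $+$ leads to state $2$ and action $-$ leads to state $0$.
- State $2$ always leads to state $0$.
- State $3$ is absorbing.

For $j=1,2$, let $f_j(j,\pm)=\pm5/4$, with $f_j=0$ at other states. Write $\pi(+|j)=\frac12+v_j$. The returns of $f_1$ and $f_2$ are $U_1=v_1$ and $U_2=(1+v_1/2)v_2$. With $\varsigma=\sqrt{8/5}$, set

$$c_1=2\varsigma(2f_1+f_2),\qquad c_2=\varsigma(2f_2-f_1),\qquad b=0,\qquad r=\tfrac12c_1+c_2+\mathbb 1_{(3,+)}.$$

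Then $J=\frac12g_1+g_2+\frac25\pi(+|3)$. The unique optimal policy has $v=0$ and $\pi(+|3)=1$, and $\lambda_\star=(\frac12,1)$. Slater's condition holds because $v\mapsto g$ is invertible near $0$.

Deterministic policies give $U=(\frac12,\pm\frac58)$ or $U=(-\frac12,\pm\frac38)$. Neither cost vanishes at these points, and no two of them are collinear with the origin. So Assumption 2 holds.

The gradients of $v_1$ and $v_2$ are orthogonal, with $|\nabla v_j|^2=2(\frac14-v_j^2)^2$. The Gram matrix of $\nabla U_1,\nabla U_2$ is therefore

$$\frac18\begin{pmatrix}1&U_2/2\\U_2/2&1+U_1\end{pmatrix}+O(|U|^2).$$

With $x=g$, we have $5\varsigma U_1=x_1-x_2$ and $5\varsigma U_2=x_1/2+2x_2$. Put $\Gamma=1/(50\varsigma)$. Up to $O(|x|^2)$,

$$M_{11}=4+\Gamma(16x_1+24x_2),\quad M_{12}=\Gamma(11x_1+4x_2),\quad M_{22}=1+\Gamma(6x_1-16x_2).\tag{11}$$

Thus $\omega=(2,1)$.

### E.2 DETAILS FOR PROOF OF THEOREM 3

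We apply Lemma 1 to finitely many noise sequences with bounded predictable coefficients, stopped at the exit times used below. With probability $1-O(t_0^{-2})$, its bounds hold on all windows from $t_0$ on. We work on this event. Below, $o(1)$ is uniform in $t\ge t_0$ as $t_0\to\infty$.

**Complex Amplitudes.** State $3$ does not affect $x$. So (7) holds from the start, with remainder $O(\eta_t^2\log^2t)$ in its first line. Define

$$\Psi_{t,j}=-\omega_j\mu_{t,j}+\mathrm i\,x_{t,j}/\delta_t.$$

Initially $\Psi_1=\Psi_2=1$. The condition $\lambda_j\ge0$ reads $\mathrm{Re}\,\Psi_j\le1$. While both $|\Psi_j|\le3/2$, the multipliers stay away from $\Lambda$, so $\varpi_t\succeq0$. By (5) and (7),

$$\Psi_{t+1,j}=e^{\mathrm i\omega_jh_t}\Psi_{t,j}+\eta_tQ_j(\Psi_t)-\omega_j\varpi_{t,j}+\alpha_t\chi_{t,j}+o(\eta_t),\tag{12}$$

where $\chi_t$ is noise as in Lemma 1 and

$$Q_j(\Psi)=\mathrm i\sum_{l,n}\omega_l^{-1}\,\partial_nM_{jl}(0)\;\mathrm{Im}\,\Psi_n\;\mathrm{Re}\,\Psi_l.$$

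Put $\sigma_t=\sum_{l<t}h_l$ and $\Phi_{t,j}=e^{-\mathrm i\omega_j\sigma_t}\Psi_{t,j}$. The only quadratic monomial of frequency $2$ is $\Psi_2^2$, and the only one of frequency $1$ is $\Psi_1\bar\Psi_2$. By (11), their coefficients in $Q_1$ and $Q_2$ respectively are

$$\tfrac14\partial_2M_{12}(0)=\Gamma,\qquad \tfrac14\partial_1M_{22}(0)-\tfrac18\partial_2M_{12}(0)=\Gamma.\tag{13}$$

Both are positive, so each mode can feed the other.

**Bounding the Amplitudes.** A *turn* is a window on which $\sigma_t$ grows by $2\pi+o(1)$. Its length is $(2\pi+o(1))\delta_t$. For a window $[l,n)$, put $\Pi_j=\omega_j\sum_{t=l}^{n-1}\varpi_{t,j}$.

A projection lowers $|\Psi_j|^2$ by at least $2\omega_j\varpi_{t,j}$. Hence, within a turn, (12), (5) and Lemma 1 give

$$2\Pi_j\le|\Psi_{l,j}|^2-|\Psi_{n,j}|^2+o(1),\qquad |\Phi_{n,j}-\Phi_{l,j}|\le\Pi_j+o(1).\tag{14}$$

Fix a small $\varepsilon>0$, and then take $t_0$ large. Suppose that some $|\Psi_{n,j}|$ exceeds $1+\varepsilon$, and take the first such $n$. By (14), at least one turn has elapsed since $t_0$, and $\Pi_j=o(1)$ on the turn ending at $n$. Thus $\Phi_j$ is constant up to $o(1)$ on that turn. At some time in it, $\mathrm{Re}\,\Psi_j\ge1+\varepsilon-o(1)$, which is impossible. So $|\Psi_j|\le1+\varepsilon$ at all times.

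After each projection $\mathrm{Re}\,\Psi_j=1$, and hence $\Psi_j=1+O(\sqrt\varepsilon)$. Applying (14) up to the last projection of a turn shows that $\Phi_j$ varies by $O(\varepsilon)$ on every turn.

**Persistence of the Resonance.** Let $\varrho_j=|\Phi_j|$ and $\phi=2\arg\Phi_2-\arg\Phi_1$, continued from $\phi=0$. While both $\varrho_j\ge1/2$, take logarithms in (12). The second-order error is $O(\alpha_t^2\log^2t)=o(\eta_t)$.

Each term of $Q_j/\Psi_j$ other than those in (13) carries a factor $e^{\mathrm in\sigma_t}$ with an integer $n\ne0$. Its average over a turn is $O(\varepsilon)$. The noise contributes $o(1)$ on each window of length at most one, and the projections contribute $-(1+O(\sqrt\varepsilon))\Pi_j$.

On a window of length $S$, taking real parts first gives $\Pi_j\le K(1+S)$. Then, with errors $O(\sqrt\varepsilon(1+S))$,

$$\begin{aligned}[\log\varrho_1]_l^n&=\Gamma\sum\eta_t(\varrho_2^2/\varrho_1)\cos\phi-\Pi_1,\\ [\log\varrho_2]_l^n&=\Gamma\sum\eta_t\,\varrho_1\cos\phi-\Pi_2,\\ [\phi]_l^n&=-\Gamma\sum\eta_t(2\varrho_1+\varrho_2^2/\varrho_1)\sin\phi.\end{aligned}\tag{15}$$

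We claim that $\varrho_1,\varrho_2\ge1/2$ and $|\phi|\le1$ at all times. Consider a first exit at time $n$.

- If $\phi_n>1$, start the window at the last time with $\phi\le1/2$. The third line of (15) gives $1/2\le-\Gamma S/3+O(\sqrt\varepsilon(1+S))$, which is false for small $\varepsilon$. The case $\phi_n<-1$ is symmetric.
- If $\varrho_{n,j}<1/2$, start at the last time with $\varrho_j\ge3/4$. Coordinate $j$ is not projected on this window. So (15) gives $\log(2/3)\ge\Gamma S/16-O(\sqrt\varepsilon(1+S))$, which is also false.

The claim follows. The first two lines of (15) now give $\Pi_j\ge\Gamma S/32-K$ on every window.

**Bounding the Regret.** The window $[T/2,T)$ has length at least $T\eta_T/K$. Since $\varpi_t\succeq0$, identity (10) gives, for $j=1,2$ and large $T$,

$$-\sum_{t<T}x_{t,j}\ge\frac{T\eta_T}{K\alpha_T}-\frac K{\alpha_T}-K\sqrt T\log T\ge\frac T{K\kappa_T}.$$

The last step uses $T\eta_T\to\infty$ and $q<1/2$.

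At state $3$, Lemma 6 gives $u_t(3,-)\sim Y_t(3)$. The two logits sum to zero, so $Z_t(3)=u_t+1/u_t\sim Y_t(3)$. The definition of $Y_t$ then gives $Y_t(3)^2\asymp\tau_t\asymp t\eta_t$. Hence $\pi_t(-|3)=1/(u_tZ_t)\asymp1/(t\eta_t)$. Finally,

$$J_\star-J(\pi_t)=\tfrac25\pi_t(-|3)-\tfrac12x_{t,1}-x_{t,2}.$$

Summing over $t<T$ proves (4). ∎
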